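# Infinite-horizon linear control from stationary disturbance records: the peak-hold spectrum sets the minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent disturbance records are needed to design an infinite-horizon output-feedback controller for a known linear system. The disturbance is stationary, and no mixing, ergodicity or parametric model is assumed. The benchmark is the best linear controller whose Youla parameter has memory $T$ and $\mathcal H_\infty$ norm at most $\rho$, and records have length at most about $6T$. Let $\epsilon_N$ be the expected power of the pointwise maximum of $N$ periodograms of the observer residual, divided by $N$. For block-diagonal cost weights and every residual law of finite power, we prove that the minimax regret in root-mean-square cost, over all disturbances with that residual law, is of order $\rho\sqrt{\epsilon_N}$. The constants do not depend on $T$, $N$ or the law. For disturbances with known bounded support, the empirical version of $\epsilon_N$ bounds the conservatism of a convex design that certifies a conditional value-at-risk constraint. For sub-Gaussian residuals, the required number of records is then independent of $T$. Without the safety constraint, and with $p$ sensors and kurtosis at most $\kappa$, one semidefinite program attains expected relative error $\delta$ from $O(\kappa p/\delta)$ records, up to a logarithm that does not grow with $T$. The factor $\kappa p$ is necessary, even for nonlinear controllers.

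## I. Introduction

Controllers that operate indefinitely must often be designed from a few recordings of the disturbance. Such recordings are typically non-Gaussian and correlated in time, and each requires a separate experiment or simulation. A controller with longer memory can exploit more of the correlation, but it also has more parameters to fit.

Brouillon, Martin, Lygeros, Dörfler and Ferrari-Trecate [1] formalized this problem for stationary disturbances with bounded support. They center a Wasserstein ball at a pool of $N$ trajectories and optimize finite impulse response (FIR) closed-loop maps of memory $T$ under conditional value-at-risk (CVaR) constraints. Their approach needs a large $T$ to approximate the infinite horizon, and a radius large enough for the ball to contain the true law [2]. These two requirements conflict. The concentration bounds behind the radius [3] decay like $N^{-1/d}$ with $d$ proportional to $T$, so the prescribed pool grows exponentially with the memory.

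Several lines of work address parts of this difficulty. Radii of order $N^{-1/2}$ are available in distributionally robust (DR) optimization, with constants that depend on the dimension or on the complexity of the loss class [4], [5]. Infinite-horizon and temporally correlated DR control problems are solved in [6]–[8] for a given nominal law and radius. Online control competes with Youla parameters of bounded $\ell_1$ norm [9], a norm that can exceed the $\mathcal H_\infty$ norm by a factor of order $\sqrt T$. For well-specified regression on dependent data, sharp rates are known after a mixing-dependent burn-in [10]. They are also known without mixing, for general small-ball trajectories, once their number exceeds the regressor dimension [11], which here grows with $T$. Toeplitz covariance matrices of Gaussian vectors can be estimated from a number of samples polylogarithmic in $T$ [12], [13]. To our knowledge, it has remained open which stationary disturbances allow a pool whose size does not depend on $T$, and how the adequacy of a pool can be assessed from the data.

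This paper answers both questions for linear controllers of bounded $\mathcal H_\infty$ gain. The relevant statistic is the *peak-hold spectrum*, the frequency-wise maximum of the periodograms of the observer residual over the pool. First, for block-diagonal cost weights, we show that it determines the minimax regret for every residual law of finite power, up to constants that depend only on the plant data. This gives a necessary and sufficient condition for a memory-independent pool. Second, under stationarity and a known bounded support, we give a convex design that certifies cost and CVaR safety. Its conservatism is bounded in terms of the same statistic, computed from the pool. Third, for the unconstrained problem under a kurtosis bound, we obtain a relative-error guarantee in which the plant enters only through the number of sensors and a logarithm.

The upper bounds build on known tools. We use adaptive gradient steps [14] with one step size per frequency, as in frequency-domain adaptive filtering [15], together with online-to-batch conversion [16] and Oliveira's lower-tail inequality [17]. Diagonal adaptive methods are known to be minimax optimal over box-like sets in stochastic convex optimization [18]. Our converse must instead hold for a prescribed stationary signal, causal filters and finite records. Its guiding idea is Good's missing mass [19], applied to spectral power.

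## II. Problem Statement

### A. Plant, disturbances, and data

Consider a known, controllable and observable system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Write $\xi_t=(w_t,v_t)$, and let $|\cdot|$ be the Euclidean norm.

**Assumption 1.** The process $(\xi_t)_{t\in\mathbb Z}$ is strictly stationary, with unknown law $\mathbb P$ and finite power $\mathbb E|\xi_0|^2$.

Fix a memory $T\ge2n$ and set $k=\lceil T/2\rceil$ and $\ell=10k$. A *record* is a realization of $(\xi_t)_{-2n\le t<\ell}$, so its length is at most $12k\approx6T$. The pool consists of $N$ independent records, marked by superscripts $(i)$. As in [1], records contain both $w$ and $v$. We count records; the number of time samples in the pool is proportional to $NT$.

The following assumption is used only for safety.

**Assumption 2.** The vector $\xi_t$ takes values in a known compact set.

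### B. Policies and control objectives

Choose $F$ and $L$ such that $A+BF$ and $A-LC$ are nilpotent. Every internally stabilizing linear time-invariant controller can be written as
$$\hat x_{t+1}=A\hat x_t+Bu_t+L\eta_t,\qquad \eta_t=y_t-C\hat x_t,\qquad u_t=F\hat x_t+(Q\eta)_t, \tag{2}$$
where the Youla parameter $Q$ is a stable causal filter [20]. The error $e=x-\hat x$ and the *residual* $\eta$ obey
$$e_{t+1}=(A-LC)e_t+w_t-Lv_t,\qquad \eta_t=Ce_t+v_t. \tag{3}$$
Thus $\eta$ is an FIR function of $\xi$, of memory at most $n$, that does not depend on $Q$. We denote its law by $\mathbb M$ and its power by $\sigma^2=\mathbb E|\eta_0|^2$.

Let $Q(\theta)=\sum_sQ_se^{-\mathrm is\theta}$ be the frequency response. For $\rho\ge1$, the policy class is
$$\mathcal Q=\{(Q_0,\dots,Q_T):\ Q_s\in\mathbb R^{m\times p},\ \|Q\|_\infty\le\rho\}.$$
This set is convex and compact, and the bounded real lemma describes it by a linear matrix inequality.

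Given a weight $D\succ0$, let $z_t=D^{1/2}(x_t,u_t)$. For any initial condition and all $t\ge T+2n$, this signal coincides with the stationary process
$$z_t(Q)=z^0_t+(UQ\eta)_t. \tag{4}$$
Here $z^0$ is the response for $Q=0$, an FIR function of $\xi$ of memory at most $2n$. The filter $U$ maps an input $u'$ to $D^{1/2}(x,Fx+u')$, where $x_{t+1}=(A+BF)x_t+Bu'_t$. It has memory at most $n$, so $UQ$ has memory at most $3k$. A record determines $z^0_t$ and $\eta_t$ for $0\le t<\ell$.

The infinite-horizon average cost and its optimal value are
$$J(Q)=\mathbb E|z_0(Q)|^2,\qquad J^\star=\min_{Q\in\mathcal Q}J(Q).$$
Safety is described by a convex, 1-Lipschitz function $g$, with safe set $\{z:g(z)\le0\}$. After scaling, this covers joint polytopic constraints on states and inputs. For $\gamma\in(0,1/2]$, a policy is *safe* if its CVaR [21] is nonpositive:
$$R(Q)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1\gamma\mathbb E\big(g(z_0(Q))-\tau\big)_+\Big\}\le0.$$
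By (4), the constraint then holds at every time $t\ge T+2n$.

A *design rule* is a possibly randomized map from the pool to a policy $\widehat Q\in\mathcal Q$. Its regret in root-mean-square cost is
$$\operatorname{Reg}(\widehat Q,\mathbb P)=\sqrt{\mathbb EJ(\widehat Q)}-\sqrt{J^\star},$$
where the outer expectation is over the pool and the rule.

### C. Relation to the distributionally robust formulation

The class $\mathcal Q$ contains the policies of [1] that have bounded gain. To see this, let $\Phi:\xi\mapsto(x,u)$ be an achievable FIR map of memory $T$. The disturbance $(w,v)=(L\eta,\eta)$ gives $e=0$ in (3), hence $Q\eta=u-Fx$. Therefore
$$Q=\begin{bmatrix}-F&I\end{bmatrix}\Phi\begin{bmatrix}L\\ I\end{bmatrix}$$
has memory $T$, and $\|Q\|_\infty$ is at most a plant constant times $\|\Phi\|_\infty$.

The regret also has a DR interpretation. Suppose that $\xi$ and $\xi'$ are jointly stationary with $\mathbb E|\xi_0-\xi_0'|^2\le\epsilon$. This defines the stationary Wasserstein ball of [22]. Replacing $\xi$ by $\xi'$ changes $\sqrt J$ by at most $\|\Phi\|_\infty\sqrt\epsilon$, and $R$ by at most $\|\Phi\|_\infty\sqrt{\epsilon/\gamma}$. Our regret bounds have the same form, so we call their parameter a *radius*. We do not claim that a ball of that radius around the empirical law contains $\mathbb P$.

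## III. Background

This section fixes the Fourier notation and recalls a result on sample covariance matrices.

### A. Windows and Fourier transforms

Let $\theta_j=2\pi j/\ell$ for $j\in\mathbb Z/\ell\mathbb Z$. The unitary discrete Fourier transform is
$$(\mathcal Fx)_j=\ell^{-1/2}\sum_{t=0}^{\ell-1}x_te^{-\mathrm it\theta_j}.$$
We use the triangular window and its normalized transform, the Fejér kernel:
$$\Lambda_t=\Big(1-\frac{|t|}k\Big)_+,\qquad \Psi(\omega)=\frac1k\sum_t\Lambda_te^{-\mathrm it\omega}=\Big(\frac{\sin(k\omega/2)}{k\sin(\omega/2)}\Big)^2 .$$
Since $\Lambda_t=0$ for $|t|\ge k$, summing over roots of unity gives, for every $\omega$,
$$\sum_{l=0}^{k-1}\Psi(\omega-2\pi l/k)=1,\qquad \sum_j\Psi(\omega-\theta_j)=10. \tag{5}$$
Let $b=\Lambda*\Lambda/k$. This window is nonnegative, is supported on $|t|\le2k-2$, and satisfies $\sum_{l\in\mathbb Z}b_{t-lk}=1$. Consequently,
$$a_t=\sum_{l=2}^8b_{t-lk} \tag{6}$$
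takes values in $[0,1]$, vanishes outside $\{0,\dots,\ell-1\}$, and equals one for $3k\le t\le7k$.

### B. Lower tail of sample covariance matrices

**Proposition 1** ([17, Theorem 3.1]). *Let $X_1,\dots,X_N$ be independent copies of $X\in\mathbb R^d$, which has finite fourth moments. Suppose that $\mathbb E(\nu^\top X)^4\le\kappa(\mathbb E(\nu^\top X)^2)^2$ for all $\nu$, where $\kappa>1$. For $\beta\in(0,1)$, with probability at least $1-\beta$, every $\nu\in\mathbb R^d$ satisfies*
$$\frac1N\sum_i(\nu^\top X_i)^2\ge\Big(1-7\sqrt{\kappa\,(d+2\ln(2/\beta))/N}\Big)\,\mathbb E(\nu^\top X)^2 .$$

We say that $\xi$ has *kurtosis at most $\kappa$* if a record, viewed as a vector $X$, satisfies the hypothesis of Proposition 1.

## IV. Main Results

We first show that no memory-independent bound holds for all bounded stationary laws. We then identify the quantity that separates easy laws from hard ones.

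### A. Stationarity alone is not enough

**Proposition 2.** *Let $n=m=1$, $A=0$, $B=1$, $C=(1,0,\dots,0)^\top\in\mathbb R^p$, $D=I$, $F=0$, $L=0$ and $x_0=w_{-1}$. Let $K\ge1$ be an integer and $T\ge4K+1$. Consider any causal controller designed from $N$ independent disturbance trajectories of infinite length. It may be nonlinear, adaptive and randomized. There is a stationary law with $|w_t|\le1$, $|v_t|\le2$, kurtosis at most $3K$ and $J^\star=1/(4p)$ for which*
$$\limsup_{T'\to\infty}\frac1{T'}\sum_{t=0}^{T'-1}\mathbb E(x_t^2+u_t^2)\ge\Big(2-\frac N{Kp}\Big)J^\star .$$

*Proof.* See Appendix A. ∎

Approximating $J^\star$ within a factor $3/2$ can therefore require $N\ge Kp/2$, which is of order $pT$ for the largest admissible $K$. In this example each record contains a single tone, and the pool misses most of the possible tones. The next definition measures how much power a pool is likely to miss.

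### B. The peak-hold radius and a frequency-wise design

Let $Y_j=(\mathcal F(a\eta))_j\in\mathbb C^p$, so that $|Y_j|^2$ is a windowed periodogram of the residual. The empirical and expected *peak-hold radii* are
$$\boxed{\ \widehat\epsilon=\frac1N\cdot\frac1\ell\sum_j\max_{i\le N}|Y_j^{(i)}|^2,\qquad \epsilon_N=\mathbb E\,\widehat\epsilon .\ } \tag{7}$$
The number $\epsilon_N\le\sigma^2$ depends only on $\mathbb M$, $N$ and $T$. Computing $\widehat\epsilon$ takes one fast Fourier transform per record and sensor.

Let $\mathcal I=\{6k,\dots,7k-1\}$ and write $\langle x\rangle=k^{-1}\sum_{t\in\mathcal I}x_t$. Given a convex stage loss $\varphi:\mathbb R^{n+m}\to\mathbb R$, the design makes one pass through the pool, starting from $Q^1=0$.

At step $i$, choose $d_t^{(i)}\in\partial\varphi(z_t^{(i)}(Q^i))$ for $t\in\mathcal I$, and set $d^{(i)}_t=0$ otherwise. Define
$$G_{ij}=\frac1kU(\theta_j)^*(\mathcal Fd^{(i)})_j\,Y_j^{(i)*},\qquad S_{ij}=\Big(\sum_{i'\le i}\|G_{i'j}\|_F^2\Big)^{1/2}.$$
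With $\lambda=\rho\sqrt{2\min(m,p)}$, let $Q^{i+1}$ be the minimum-norm solution of
$$\min_{Q\in\mathcal Q}\ \sum_j\Big(\operatorname{Re}\operatorname{tr}\big(G_{ij}^*Q(\theta_j)\big)+\frac{S_{ij}}{2\lambda}\|Q(\theta_j)-Q^i(\theta_j)\|_F^2\Big). \tag{8}$$
The output is $\bar Q=N^{-1}\sum_{i=1}^NQ^i$. Each step is a semidefinite program (SDP) whose size does not depend on $N$. Throughout, we set
$$c_0=9\sqrt{\min(m,p)}\,\|U\|_\infty .$$

**Lemma 3.** *For every pool and every $Q\in\mathcal Q$,*
$$\frac1N\sum_i\big\langle\varphi(z^{(i)}(Q^i))-\varphi(z^{(i)}(Q))\big\rangle\le c_0\rho\sqrt{\widehat\epsilon}\,\Big(\frac1N\sum_i\langle|d^{(i)}|^2\rangle\Big)^{1/2}.$$

*Proof.* See Appendix B. ∎

### C. The minimax regret for every residual law

Let $\mathcal P(\mathbb M)$ be the set of laws that satisfy Assumption 1 and have residual law $\mathbb M$. By Section II-C, it is nonempty for every stationary $\mathbb M$ of finite power. Its members produce the same steady-state input-output statistics. They differ in the estimation error $e$, about which the designer learns through the pool.

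**Theorem 4.** *Let $T\ge2n$, $\rho\ge1$ and $N\ge1$. Let $\mathbb M$ be any stationary law on $(\mathbb R^p)^{\mathbb Z}$ with power $0<\sigma^2<\infty$.*

*(i) The rule (8) with $\varphi(z)=|z|^2$, which does not use $\mathbb M$, satisfies*
$$\operatorname{Reg}(\bar Q,\mathbb P)\le2c_0\,\rho\sqrt{\epsilon_N}\qquad\text{for all }\mathbb P\in\mathcal P(\mathbb M).$$

*(ii) Let $D=\operatorname{blkdiag}(D_x,D_u)$. There are constants $c_1,c_2>0$, depending only on $(A,B,C,D,F,L)$, with the following property. For every design rule with values in $\mathcal Q$, even one that knows $\mathbb M$, some $\mathbb P\in\mathcal P(\mathbb M)$ with $\mathbb E|\xi_0|^2\le c_2\rho^2\sigma^4/\epsilon_N$ satisfies*
$$\operatorname{Reg}(\widehat Q,\mathbb P)\ge c_1\,\rho\sqrt{\epsilon_N}.$$

*Proof.* For (i), put $V=\mathbb E\,N^{-1}\sum_i\langle|z^{(i)}(Q^i)|^2\rangle$, which is finite by Assumption 1. The policy $Q^i$ is independent of record $i$. Stationarity and convexity therefore give
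$$V=\frac1N\sum_i\mathbb EJ(Q^i)\ge\mathbb EJ(\bar Q).$$
Apply Lemma 3 with $d=2z$ and with $Q$ a minimizer of $J$. Taking expectations and using the Cauchy–Schwarz inequality yields $V\le J^\star+2c_0\rho\sqrt{\epsilon_NV}$. Hence $\sqrt V\le\sqrt{J^\star}+2c_0\rho\sqrt{\epsilon_N}$. Part (ii) is proved in Appendix C. ∎

For block-diagonal weights, we conclude that
$$\inf_{\widehat Q}\ \sup_{\mathbb P\in\mathcal P(\mathbb M)}\operatorname{Reg}(\widehat Q,\mathbb P)\ \asymp\ \rho\sqrt{\epsilon_N}.$$
Memory, temporal dependence and the tails of the residual affect this minimax value only through $\epsilon_N$. The hard laws in (ii) have a large unmeasured component when $\epsilon_N$ is small, so assumptions on the whole of $\xi$ can yield faster rates; see Section IV-E. When $\epsilon_N$ stays bounded away from zero, their power stays bounded. This leads to the following characterization.

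**Corollary 5.** *Let $D$ be block diagonal, let $\rho\ge1$, and let $\mathcal M$ be a family of stationary residual laws of uniformly bounded power. The following are equivalent.*

*(a) For all $\delta,P>0$ there is a pool size $N$ such that, for every $T\ge2n$, some design rule has regret at most $\delta$ under every stationary disturbance with power at most $P$ and residual law in $\mathcal M$.*

*(b) $\sup_{\mathbb M\in\mathcal M,\,T\ge2n}\epsilon_N\to0$ as $N\to\infty$.*

*Proof.* Theorem 4(i) shows that (b) implies (a). If (b) fails, there is $\epsilon_0>0$ such that, for arbitrarily large $N$, some pair $(\mathbb M,T)$ has $\epsilon_N\ge\epsilon_0$. Take $P=c_2\rho^2\sup_{\mathcal M}\sigma^4/\epsilon_0$ and $\delta<c_1\rho\sqrt{\epsilon_0}$. Theorem 4(ii) excludes each of these pool sizes. It also excludes all smaller ones, since a rule can discard records. ∎

### D. Convex design with a safety certificate

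Under Assumption 2, let $\bar z$ and $\bar\eta$ be positive upper bounds on $|z_t^0|$ and $|\eta_t|$. The values of $UQ\eta$ on $\mathcal I$ depend on at most $4k$ residual samples. Hence, for every record and every $Q\in\mathcal Q$,
$$\langle|z(Q)|^2\rangle^{1/2}\le Z:=\bar z+2\rho\|U\|_\infty\bar\eta . \tag{9}$$
The constant $Z$ does not depend on $T$, although the peak value of $z(Q)$ may.

Define the stage losses
$$f(z)=\frac{|z|^2}{2Z},\qquad h_\tau(z)=\gamma\tau+(g(z)-\tau)_+,$$
and the grids
$$\mathcal A=\Big\{\frac l{\lceil\sqrt N\rceil}:l=0,\dots,\lceil\sqrt N\rceil\Big\},\qquad \mathcal T=\Big\{g(0)+\frac{lZ}{\sqrt N}:l\in\mathbb Z,\ |l|\le\sqrt{N/\gamma}\Big\}.$$
For each $(\alpha,\tau)\in\mathcal A\times\mathcal T$, run (8) on the same pool with $\varphi=\alpha f+(1-\alpha)h_\tau$. Store the output $\bar Q_{\alpha\tau}$ and the incurred losses
$$\bar f_{\alpha\tau}=\frac1N\sum_i\langle f(z^{(i)}(Q^i))\rangle,\qquad \bar h_{\alpha\tau}=\frac1N\sum_i\langle h_\tau(z^{(i)}(Q^i))\rangle .$$
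For a confidence parameter $\beta\in(0,1)$, set
$$\delta_0=Z\sqrt{\frac2N\ln\frac{27N}{\beta\sqrt\gamma}},\qquad \widehat\delta=c_0\rho\sqrt{\widehat\epsilon}+4\delta_0 .$$
Finally, solve the following linear program over probability vectors $\pi$ on $\mathcal A\times\mathcal T$:
$$\bar J=\min_\pi\ 2Z\Big(\delta_0+\sum\pi_{\alpha\tau}\bar f_{\alpha\tau}\Big)\quad\text{subject to}\quad\delta_0+\sum\pi_{\alpha\tau}\bar h_{\alpha\tau}\le0. \tag{10}$$
If it is feasible, return $\widehat Q=\sum\pi_{\alpha\tau}\bar Q_{\alpha\tau}$ for an optimal $\pi$. This policy belongs to $\mathcal Q$ and is therefore stabilizing.

**Theorem 6.** *Under Assumptions 1 and 2, both of the following hold with probability at least $1-\beta$.*

*(i) If (10) is feasible, then $R(\widehat Q)\le0$ and $J(\widehat Q)\le\bar J$.*

*(ii) For every $Q\in\mathcal Q$ with $\gamma R(Q)\le-\widehat\delta$, problem (10) is feasible and $\bar J\le J(Q)+2Z\widehat\delta$.*

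*Proof.* See Appendix D. ∎

The certificate is valid for every stationary law with the given support, and the margin $\widehat\delta$ is computed from the pool. The designer can thus check whether the pool is adequate without verifying any dependence condition.

Suppose also that some $Q^\circ\in\mathcal Q$ has $\gamma R(Q^\circ)\le-\delta^\circ$, where $\delta^\circ\ge\widehat\delta$. Take the convex combination of the best safe policy and $Q^\circ$ that gives weight $\widehat\delta/\delta^\circ$ to $Q^\circ$. Since $J$ and $R$ are convex and $J(Q^\circ)\le Z^2$, part (ii) gives
$$J(\widehat Q)\le\min\{J(Q):Q\in\mathcal Q,\ R(Q)\le0\}+\big(2Z+Z^2/\delta^\circ\big)\widehat\delta .$$

### E. Relative error under a kurtosis bound

The preceding bounds grow polynomially with the gain $\rho$. For the unconstrained problem, a kurtosis bound makes the required pool size only logarithmic in $\rho$.

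For an integer $r\ge1$, let $\tilde a_t$ be proportional to $\cos^{2r}(\pi(t-6k)/\ell)$, with $\sum_{t=0}^{\ell-1}\tilde a_t^2=1$. Let $\tilde\eta$ be the $\ell$-periodic extension of $(\eta_t)_{0\le t<\ell}$. Consider the single SDP
$$\widehat Q\in\arg\min_{Q\in\mathcal Q}\ \frac1N\sum_i\sum_{t=0}^{\ell-1}\tilde a_t^2\,\big|z_t^{0,(i)}+(UQ\tilde\eta^{(i)})_t\big|^2 . \tag{11}$$

**Theorem 7.** *Let Assumption 1 hold, and let $\xi$ have kurtosis at most $\kappa>1$. If $N\ge2000\,\kappa pr$, then the solution of (11) satisfies*
$$\sqrt{\mathbb EJ(\widehat Q)}\le\Big(1+\frac{6\kappa pr}N\Big)\sqrt{J^\star}+13\sqrt r\,2^{-r}\rho\|U\|_\infty\sigma .$$

*Proof.* See Appendix E. ∎

For $J^\star>0$ and $\delta\in(0,1)$, a suitable choice of $r$ therefore gives $\mathbb EJ(\widehat Q)\le(1+\delta)J^\star$ with
$$N=O\Big(\frac{\kappa p}\delta\,\log\Big(2+\frac{\rho\|U\|_\infty\sigma}{\delta\sqrt{J^\star}}\Big)\Big)$$
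records, where the implied constant is universal. The policy has $mp(T+1)$ parameters, yet $T$, $n$ and $m$ do not appear explicitly. The argument of the logarithm stays bounded as $T\to\infty$ provided that $J^\star$ stays bounded away from zero. By Proposition 2, the factor $\kappa p$ cannot be improved for $\delta\le1/2$, $\kappa\ge3$ and $T\ge2\kappa$.

## V. Examples

We now evaluate the radius for common disturbance models.

**Proposition 8.** *Let $s\ge1$. Suppose that every real linear function $X$ of $(\eta_t)_{0\le t<\ell}$ satisfies $(\mathbb E|X|^{2s})^{1/s}\le\kappa_s\mathbb EX^2$. Then*
$$\epsilon_N\le(\mathbb E\,\widehat\epsilon^{\,s})^{1/s}\le\kappa_s\sigma^2N^{1/s-1}.$$

*Proof.* The variable $|Y_j|^2$ is a sum of squares of real linear functions. Bounding a maximum by a sum and using Minkowski's inequality gives
$$\big\|\max_i|Y_j^{(i)}|^2\big\|_{L^s}\le N^{1/s}\kappa_s\,\mathbb E|Y_j|^2 .$$
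Sum over $j$, and note that $\sum_j\mathbb E|Y_j|^2=\sigma^2\sum_ta_t^2\le\ell\sigma^2$. ∎

A uniform moment comparison of any order above two thus implies condition (b) of Corollary 5.

We call the residual *sub-Gaussian* if one can take $\kappa_s=\bar\kappa s$ for all $s\ge1$ and all $T$. For $N\ge3$, the choice $s=\ln N$ gives
$$\epsilon_N\le e\bar\kappa\sigma^2\frac{\ln N}N .$$
The choice $s=\ln(N/\beta)$ and Markov's inequality give $\widehat\epsilon\le e\bar\kappa\sigma^2\ln(N/\beta)/N$ with probability at least $1-\beta$. The margin in Theorem 6 is then of order $\sqrt{\ln(N/(\beta\gamma))/N}$, uniformly in $T$.

Since $\eta$ is linear in $\xi$, it is enough to check this property for $\xi$. It holds in each of the following cases.

- **Gaussian noise.** Every centered stationary Gaussian process qualifies with a universal $\bar\kappa$, whatever its spectrum.
- **Filtered non-Gaussian noise.** By Azuma's inequality, so does the output of any stable linear filter driven by a bounded stationary martingale difference sequence. The constant $\bar\kappa$ depends on the driving noise but not on the filter. This includes bounded, centered, independent and identically distributed noise with multimodal marginals.
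- **Vibrations.** By Hoeffding's inequality, any finite sum of sinusoids with fixed amplitudes and frequencies and independent uniform phases qualifies with a universal $\bar\kappa$. These processes are not mixing.

Adding a constant mean increases $\kappa_s$ by at most one.

For centered Gaussian residuals the logarithm is sharp. One real or imaginary component of $Y_j$ has variance at least $\mathbb E|Y_j|^2/(2p)$. The expected maximum of $N$ independent squared standard Gaussians is of order $\ln N$, and $\sum_ta_t^2\ge0.4\ell$. Hence $\epsilon_N\asymp\sigma^2\ln N/N$, with constants depending only on $p$. For block-diagonal weights, the minimax regret in Theorem 4 is therefore of order $\rho\sigma\sqrt{\ln N/N}$, for every spectrum and every memory.

## VI. Conclusion

For linear controllers of bounded gain and block-diagonal cost weights, the peak-hold spectrum of the residual determines the minimax regret of designing from a finite pool of stationary records. It also characterizes when the pool size can be independent of the controller memory. With known bounded support, its empirical version bounds the conservatism of a certified CVaR design. With bounded kurtosis and no safety constraint, the pool size needed for a given relative error scales with the number of sensors, up to a logarithm.

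We have not optimized the numerical constants or the dependence on $\gamma$. It remains open whether the relative-error bound extends to CVaR constraints, and what changes when the plant must also be identified.

## Appendix

### A. Proof of Proposition 2

For this plant, $\eta_t=Cw_{t-1}+v_t$ and $u=Q\eta$, and
$$x_{t+1}^2+u_t^2=2(u_t+w_t/2)^2+w_t^2/2 . \tag{12}$$
Let $\omega_l=2\pi l/k$ for $l=1,\dots,K$. Since $2K<k$, the frequencies $\pm\omega_l$ are distinct modulo $2\pi$. For unit vectors $h_1,\dots,h_K\in\mathbb C^p$, define
$$Q^h(\omega)=\frac12e^{-\mathrm i(k-1)\omega}\sum_{l=1}^K\big(h_l^*\,\Psi(\omega-\omega_l)+h_l^\top\Psi(\omega+\omega_l)\big).$$
This filter is real and causal, has memory at most $2k-2\le T$, and has norm at most $1/2$ by (5). Hence $Q^h\in\mathcal Q$.

Draw $l$ uniformly from $\{1,\dots,K\}$ and, independently, $\zeta$ uniformly from the unit sphere of $\mathbb C^p$. Set
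$$\eta_t=\operatorname{Re}(\zeta e^{\mathrm it\omega_l}),\qquad w_t=-2(Q^h\eta)_t=-\operatorname{Re}\big(h_l^*\zeta\,e^{\mathrm i(t-k+1)\omega_l}\big),\qquad v_t=\eta_t-Cw_{t-1}.$$
The law of $\zeta$ is invariant under phase rotations, so this process is stationary. It satisfies the amplitude bounds, and $\mathbb Ew_t^2=1/(2p)$. By (12), $Q^h$ is optimal and $J^\star=1/(4p)$.

Given $l$, any linear function $X$ of a record is a real linear function of $\zeta$. Its conditional fourth moment is at most $3\sigma_l^4$, where $\sigma_l^2$ is its conditional second moment. Thus $\mathbb EX^4\le\frac3K\sum_l\sigma_l^4\le3K(\mathbb EX^2)^2$.

Now draw the $h_l$ independently and uniformly from the unit sphere. With $u_{-1}=0$, we have $y_t=Cu_{t-1}+\eta_t$ for $t\ge0$. Each input is therefore a function of the controller's own randomness, the deployment variables $(l,\zeta)$, and the training variables $(l_i,\zeta_i,h_{l_i}^*\zeta_i)_{i\le N}$.

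Let $h^\perp$ be the component of $h_l$ orthogonal to $\operatorname{span}\{\zeta_i:l_i=l\}$. Reversing its sign preserves the joint law, the controller's information, and the other component of $h_l$. The contribution of $h^\perp$ to $w_t$ is thus conditionally centered, and
$$\mathbb E(u_t+w_t/2)^2\ge\frac{\mathbb E|h^\perp|^2}{8p}\ge\frac1{8p}\Big(1-\frac N{Kp}\Big).$$
The last step holds because the span has expected dimension at most $N/K$.

The same bound applies after projecting $u_t$ onto $[-1/2,1/2]$. This projection does not increase $(u_t+w_t/2)^2$ and makes it bounded. The reverse Fatou lemma and (12) then prove the claim on average over $h$, and hence for some $h$. ∎

### B. Proof of Lemma 3

The values of $UQ\eta$ on $\mathcal I$ involve only residual samples at which $a_t=1$. They therefore agree with the circular convolution of $UQ$ with $a\eta$. By Parseval's identity, for every real filter $\Delta$ of memory $T$,
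$$\big\langle d^{(i)\top}U\Delta\eta^{(i)}\big\rangle=\sum_j\operatorname{Re}\operatorname{tr}\big(G_{ij}^*\Delta(\theta_j)\big)=:G_i[\Delta].$$
By convexity of $\varphi$, it suffices to bound $\sum_iG_i[Q^i-Q]$.

We follow the analysis of [14]. Put $\|\Delta\|_i^2=\sum_jS_{ij}\|\Delta(\theta_j)\|_F^2$. The optimality condition of (8) gives
$$2\lambda G_i[Q^{i+1}-Q]\le\|Q^i-Q\|_i^2-\|Q^{i+1}-Q\|_i^2-\|Q^{i+1}-Q^i\|_i^2 .$$
Young's inequality, with the convention $0/0=0$, gives
$$G_i[Q^i-Q^{i+1}]\le\frac1{2\lambda}\|Q^{i+1}-Q^i\|_i^2+\frac\lambda2\sum_j\frac{\|G_{ij}\|_F^2}{S_{ij}} .$$
We sum these inequalities over $i$, using three facts:

- $S_{ij}$ is nondecreasing in $i$;
- $\|Q^i(\theta_j)-Q(\theta_j)\|_F^2\le4\rho^2\min(m,p)=2\lambda^2$;
- $\sum_i\|G_{ij}\|_F^2/S_{ij}\le2S_{Nj}$.

The result is
$$\sum_iG_i[Q^i-Q]\le2\lambda\sum_jS_{Nj}.$$
Finally, the Cauchy–Schwarz inequality over $j$ and Parseval's identity yield
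$$\begin{aligned}\sum_jS_{Nj}&\le\frac{\|U\|_\infty}k\sum_j\max_i|Y_j^{(i)}|\Big(\sum_i|(\mathcal Fd^{(i)})_j|^2\Big)^{1/2}\\&\le\frac{\|U\|_\infty}k\sqrt{N\ell\,\widehat\epsilon}\,\Big(k\sum_i\langle|d^{(i)}|^2\rangle\Big)^{1/2}.\end{aligned}$$
Since $\ell=10k$ and $2\sqrt{20}<9$, the lemma follows. ∎

### C. Proof of Theorem 4(ii)

We assign an unknown phase to each frequency. The disturbance reveals that phase only when the residual is unusually strong at that frequency. The pool then misses most phases, while a controller that knows them can exploit all of them. Below, $C_1$, $C_2$ and $C_3$ depend only on $(A,B,C,D,F,L)$.

*Step 1: power carried by rare events.* For an integrable $X\ge0$ and $q\in(0,1]$, define
$$M_q(X)=\sup\{\mathbb E[\chi X]:0\le\chi\le1,\ \mathbb E\chi\le q\}.$$
This number depends only on the law of $X$. It is attained by the indicator of an upper tail of $X$, randomized at the threshold. We need three properties.

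- For $q\le1/N$, scaling $\chi$ gives $M_q(X)\ge Nq\,M_{1/N}(X)$.
- For independent copies, $\mathbb E\max_{i\le N}X^{(i)}\le NM_{1/N}(X)$. Indeed, with random tie-breaking, each copy is the maximizer with probability $1/N$.
- The map $Y\mapsto M_q(|Y|^2)^{1/2}$ satisfies the triangle inequality, being a supremum of seminorms.

Fix $q=1/(560\sqrt p\,N)$, and put $\mu_j'=M_q(|Y_j|^2)/\ell$ and $\mu'=\sum_j\mu_j'$. The first two properties give $\mu'\ge Nq\,\epsilon_N$.

For a coordinate $\eta^\circ$ of $\eta$, define
$$X_j(t)=\ell^{-1/2}\sum_sb_s\,e^{-\mathrm is\theta_j}\eta^\circ_{t+s},\qquad \mu_j=\frac{M_q(|X_j(0)|^2)}\ell,\qquad \mu=\sum_j\mu_j .$$
By (6), the corresponding coordinate of $Y_j$ is $\sum_{l=2}^8e^{-\mathrm ilk\theta_j}X_j(lk)$. The triangle inequality and stationarity show that $\mu'$ is at most $49$ times the sum of $\mu$ over the $p$ coordinates. We may therefore choose the coordinate so that
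$$\frac{\epsilon_N}{560\sqrt p}\le\mu'\le49p\,\mu . \tag{13}$$
Parseval's identity also gives $\mu\le\sigma^2$.

*Step 2: a stationary hidden signal.* Using independent uniform variables indexed by $(j,t)$, choose stationary gates $\chi_j(t)\in\{0,1\}$ with
$$\mathbb E\chi_j(t)\le q,\qquad \mathbb E\big[\chi_j(t)|X_j(t)|^2\big]=\ell\mu_j .$$
Let $\mathcal B$ be a uniformly random coset of $\ell\mathbb Z$, independent of everything else. Given phases $\phi_j\in\{\pm1,\pm\mathrm i\}$, define, for $t_0\in\mathcal B$ and $|t|<k$,
$$\Gamma_{t_0+k-1+t}=\ell^{-1/2}\Lambda_t\operatorname{Re}\sum_j\phi_j\,\chi_j(t_0)X_j(t_0)e^{\mathrm it\theta_j}.$$
Set $\Gamma=0$ outside these disjoint bursts. The pair $(\eta,\Gamma)$ is stationary, and Parseval's identity gives $\mathbb E\Gamma_0^2\le\mu$ for every $\phi$.

Controllability implies $B\ne0$, so we can choose $\nu\in\mathbb R^n$ such that $\psi=B^\top\nu$ is a unit vector. Averaging over the coset gives
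$$\mathcal L^\phi(Q):=\mathbb E\big[\Gamma_0\,\psi^\top(Q\eta)_0\big]=\operatorname{Re}\sum_j\phi_j\mathcal L_j(Q),$$
where, for any fixed $t_0$,
$$\mathcal L_j(Q)=\ell^{-3/2}\,\mathbb E\Big[\chi_j(t_0)X_j(t_0)\sum_t\Lambda_te^{\mathrm it\theta_j}\psi^\top(Q\eta)_{t_0+k-1+t}\Big]. \tag{14}$$
From now on, the phases are independent and uniformly distributed. The same phases are used in all records.

*Step 3: a controller that knows the phases.* Let
$$H_j(t)=\frac1k\sum_s\Lambda_se^{-\mathrm is\theta_j}\eta^\circ_{t+s},\qquad (Q^\phi\eta)_t=\frac\rho{10}\,\psi\operatorname{Re}\sum_j\phi_jH_j(t-k+1).$$
The filter $Q^\phi$ is real and causal, with memory at most $2k-2\le T$. The map $\eta^\circ\mapsto H_j$ has gain $\Psi(\omega-\theta_j)$ at frequency $\omega$. Taking the real part of an impulse response does not increase its $\mathcal H_\infty$ norm, so (5) gives $Q^\phi\in\mathcal Q$.

Since $b=\Lambda*\Lambda/k$,
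$$\sum_t\Lambda_te^{-\mathrm it\theta_j}H_j(t_0+t)=\sqrt\ell\,X_j(t_0).$$
Moreover, $\mathbb E\phi_j=\mathbb E\phi_j^2=0$. For complex numbers $\zeta$ and $\zeta'$, the mean of $\operatorname{Re}(\phi_j\zeta)\operatorname{Re}(\phi_{j'}\zeta')$ is therefore $\frac12\operatorname{Re}(\zeta\overline{\zeta'})$ if $j=j'$, and zero otherwise. Substitution in (14) gives
$$\mathbb E_\phi\,\mathcal L^\phi(Q^\phi)=\frac\rho{20\ell}\sum_j\mathbb E\big[\chi_j(0)|X_j(0)|^2\big]=\frac{\rho\mu}{20}. \tag{15}$$

*Step 4: a controller designed from the pool.* Take $t_0=5k+1$ in (14). For $Q\in\mathcal Q$ and $|t|<k$, the output $(Q\eta)_{6k+t}$ involves only samples at which $a=1$. Hence
$$(Q\eta)_{6k+t}=\ell^{-1/2}\sum_{j'}Q(\theta_{j'})Y_{j'}e^{\mathrm i(6k+t)\theta_{j'}}.$$
The Cauchy–Schwarz inequality and the definition of $M_q$ give
$$\mathbb E\big[\chi_j(t_0)|X_j(t_0)||Y_{j'}|\big]\le\ell\sqrt{\mu_j\mu_{j'}'}.$$
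It follows that
$$|\mathcal L_j(Q)|\le\rho\sum_{j'}\frac{\Psi(\theta_j+\theta_{j'})}{10}\sqrt{\mu_j\mu_{j'}'} .$$
By (5), the matrix with entries $\Psi(\theta_j+\theta_{j'})/10$ is doubly stochastic, so its operator norm is at most one. With (13), this yields
$$\sum_j\sup_{Q\in\mathcal Q}|\mathcal L_j(Q)|\le\rho\sqrt{\mu\mu'}\le7\sqrt p\,\rho\mu . \tag{16}$$

In Step 5, $\xi_t$ will be a fixed linear function of $\eta_t,\Gamma_{t-1},\Gamma_t,\Gamma_{t+1}$. A burst can then affect a record only if its center lies in an interval of $\ell+2n+2k<2\ell$ integers. Thus at most two bursts affect each record.

Let $\mathcal S$ be the set of frequencies whose gate is open in at least one burst affecting the pool. Then $\Pr(j\in\mathcal S)\le2Nq$. Condition on the residuals, gates and cosets of all records, on the rule's randomness, and on $(\phi_j)_{j\in\mathcal S}$. This determines $\widehat Q$, while the remaining phases stay centered. By (16),
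$$\mathbb E\,\mathcal L^\phi(\widehat Q)\le2Nq\cdot7\sqrt p\,\rho\mu=\frac{\rho\mu}{40}.$$
Comparing with (15), we can fix $\phi$ such that
$$\mathcal L^\phi(Q^\phi)-\mathbb E\,\mathcal L^\phi(\widehat Q)\ge\frac{\rho\mu}{40}. \tag{17}$$

*Step 5: realization as a disturbance.* For a constant $\vartheta>0$ that does not depend on $\phi$, set
$$e_t=-\vartheta D_x^{-1}\big(\nu\,\Gamma_{t-1}-(A+BF)^\top\nu\,\Gamma_t\big),$$
$$w_t=e_{t+1}-Ae_t+L\eta_t,\qquad v_t=\eta_t-Ce_t .$$
These signals satisfy (3), whose two-sided solution is unique by nilpotency. The resulting law therefore belongs to $\mathcal P(\mathbb M)$.

By (2), $(\hat x,u)$ depends only on $Q$ and $\eta$, and
$$\hat x_{t+1}-(A+BF)\hat x_t=B(Q\eta)_t+L\eta_t .$$
Stationarity then gives
$$\mathbb E[e_0^\top D_x\hat x_0]=-\vartheta\mathcal L^\phi(Q)-\vartheta\,\mathbb E[\Gamma_0\,\nu^\top L\eta_0].$$
Since $x=\hat x+e$ and $D$ is block diagonal,
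$$J(Q)=J_0-2\vartheta\mathcal L^\phi(Q)+J_1(Q),$$
where $J_0$ does not depend on $Q$ and $J_1(Q)=\mathbb E|D^{1/2}(\hat x_0,u_0)|^2$. As $\rho\ge1$, we have $0\le J_1(Q)\le C_1\rho^2\sigma^2$ on $\mathcal Q$.

Choose $\vartheta=40C_1\rho\sigma^2/\mu$. By (17),
$$\mathbb EJ(\widehat Q)-J^\star\ge\frac{\vartheta\rho\mu}{20}-C_1\rho^2\sigma^2=C_1\rho^2\sigma^2 .$$
Because $\mathbb E\Gamma_0^2\le\mu\le\sigma^2$, both $\mathbb E|\xi_0|^2$ and $\sup_{\mathcal Q}J$ are at most $C_2(\vartheta^2\mu+\rho^2\sigma^2)\le C_3\rho^2\sigma^4/\mu$. Therefore
$$\operatorname{Reg}(\widehat Q,\mathbb P)=\frac{\mathbb EJ(\widehat Q)-J^\star}{\sqrt{\mathbb EJ(\widehat Q)}+\sqrt{J^\star}}\ge\frac{C_1}{2\sqrt{C_3}}\,\rho\sqrt\mu .$$
Inequality (13) converts the regret and power bounds into the stated ones. ∎

### D. Proof of Theorem 6

Write $\mathsf f(Q)=J(Q)/(2Z)$ and $\mathsf h(Q,\tau)=\mathbb Eh_\tau(z_0(Q))$. The function $\mathsf h$ is jointly convex and 1-Lipschitz in $\tau$, and $\min_\tau\mathsf h(Q,\tau)=\gamma R(Q)$.

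By (9), $\langle f(z(Q))\rangle\in[0,Z/2]$. Likewise, $\langle h_\tau(z(Q))\rangle$ is within $Z$ of $h_\tau(0)$. For fixed $(\alpha,\tau)$, these two losses and their convex combination each range over an interval of length at most $2Z$. The subgradients in every run satisfy $\langle|d^{(i)}|^2\rangle\le1$.

For each grid point, let $Q_{\alpha\tau}$ be a deterministic minimizer of $\alpha\mathsf f+(1-\alpha)\mathsf h(\cdot,\tau)$ over $\mathcal Q$. Consider the three events
$$\frac1N\sum_i\mathsf f(Q^i)\le\bar f_{\alpha\tau}+\delta_0,\qquad \frac1N\sum_i\mathsf h(Q^i,\tau)\le\bar h_{\alpha\tau}+\delta_0,$$
$$\frac1N\sum_i\langle\varphi(z^{(i)}(Q_{\alpha\tau}))\rangle\le\alpha\mathsf f(Q_{\alpha\tau})+(1-\alpha)\mathsf h(Q_{\alpha\tau},\tau)+\delta_0 .$$
The iterate $Q^i$ depends only on earlier records. By the Azuma–Hoeffding inequality, each event fails with probability at most $\exp(-N\delta_0^2/(2Z^2))$. Since $|\mathcal A||\mathcal T|\le9N/\sqrt\gamma$, all events hold together with probability at least $1-\beta$. We work on their intersection.

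For (i), Jensen's inequality gives $\mathsf f(\widehat Q)\le\delta_0+\sum\pi_{\alpha\tau}\bar f_{\alpha\tau}$, that is, $J(\widehat Q)\le\bar J$. It also gives
$$\gamma R(\widehat Q)\le\mathsf h\Big(\widehat Q,\sum\pi_{\alpha\tau}\tau\Big)\le\delta_0+\sum\pi_{\alpha\tau}\bar h_{\alpha\tau}\le0 .$$

For (ii), take any $Q\in\mathcal Q$. A $(1-\gamma)$-quantile $\tau^\star$ of $g(z_0(Q))$ minimizes $\mathsf h(Q,\cdot)$ [21]. Each of the events $\{g\ge\tau^\star\}$ and $\{g\le\tau^\star\}$ has probability at least $\gamma$, and $\mathbb E(g(z_0(Q))-g(0))^2\le Z^2$. Hence $|\tau^\star-g(0)|\le Z/\sqrt\gamma$. Since $\delta_0\ge2Z/\sqrt N$, some $\tau\in\mathcal T$ satisfies
$$\mathsf h(Q,\tau)\le\gamma R(Q)+\delta_0 .$$

Fix this $\tau$, and define
$$P_\alpha=\big(\bar f_{\alpha\tau}-\mathsf f(Q),\ \bar h_{\alpha\tau}-\mathsf h(Q,\tau)\big)\in\mathbb R^2 .$$
Lemma 3 with comparator $Q_{\alpha\tau}$, together with the third event, gives
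$$(\alpha,1-\alpha)\cdot P_\alpha\le c_0\rho\sqrt{\widehat\epsilon}+\delta_0 .$$
The two coordinates of $P_\alpha$ differ by at most $5Z/2$, and every $\alpha'\in[0,1]$ is within $1/(2\sqrt N)$ of $\mathcal A$. Therefore
$$\max_{\alpha'\in[0,1]}\ \min_{\alpha\in\mathcal A}\ (\alpha',1-\alpha')\cdot P_\alpha\le c_0\rho\sqrt{\widehat\epsilon}+2\delta_0 .$$
By the minimax theorem, some convex combination of the $P_\alpha$ has both coordinates bounded by the right-hand side. Its weights $\pi$ satisfy
$$\delta_0+\sum_\alpha\pi_{\alpha\tau}\bar h_{\alpha\tau}\le\gamma R(Q)+\widehat\delta,\qquad \delta_0+\sum_\alpha\pi_{\alpha\tau}\bar f_{\alpha\tau}\le\mathsf f(Q)+\widehat\delta .$$
If $\gamma R(Q)\le-\widehat\delta$, these weights are feasible in (10) and give $\bar J\le J(Q)+2Z\widehat\delta$. ∎

### E. Proof of Theorem 7

The window $\tilde a$ couples only $O(r)$ neighboring frequencies, and it is exponentially small where periodization changes the output. Let $\tilde J(Q)$ be the expectation of the objective in (11), and put
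$$\vartheta=\sqrt{3r}\,2^{-r}\rho\|U\|_\infty\sigma .$$

*Step 1: periodization error.* The transform $\mathcal F\tilde a$ has unit norm and is supported on $\mathcal N=\{-r,\dots,r\}$ modulo $\ell$, where $|\mathcal N|\le3r$. Hence $\max_t\tilde a_t^2\le3r/\ell$. For $0\le t<3k$ we have $\cos^2(\pi(t-6k)/\ell)\le1/2$, and so $\tilde a_t^2\le3r4^{-r}/\ell$.

For $3k\le t<\ell$, the signals $UQ\tilde\eta$ and $UQ\eta$ agree. Each has expected energy at most $\ell\rho^2\|U\|_\infty^2\sigma^2$ on $\{0,\dots,\ell-1\}$. Since $J(Q)=\mathbb E\sum_t\tilde a_t^2|z_t(Q)|^2$, the triangle inequality gives
$$\Big|\sqrt{\tilde J(Q)}-\sqrt{J(Q)}\Big|\le2\vartheta\qquad\text{for all }Q\in\mathcal Q. \tag{18}$$

*Step 2: localization in frequency.* For a real filter $\Delta$ of memory $T$, let $V(\Delta)=(\tilde a_t(U\Delta\tilde\eta)_t)_{0\le t<\ell}$. Stack the vectors $(\mathcal F\eta)_{j-l}$, $l\in\mathcal N$, into a vector $\zeta_j$ of complex dimension at most $3rp$. Then
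$$(\mathcal FV(\Delta))_j=W_j(\Delta)\zeta_j,\qquad W_j(\Delta)=\ell^{-1/2}\big[(\mathcal F\tilde a)_l\,U(\theta_{j-l})\Delta(\theta_{j-l})\big]_{l\in\mathcal N}.$$
We have $\|W_j(\Delta)\|^2\le\|U\|_\infty^2\|\Delta\|_\infty^2/\ell$ and $\sum_j\mathbb E|\zeta_j|^2\le3r\ell\sigma^2$.

Let $\widehat{\mathbb E}$ denote the average over the pool. Call $j$ *good* if $\widehat{\mathbb E}|W\zeta_j|^2\ge\frac12\mathbb E|W\zeta_j|^2$ for every complex matrix $W$, and *bad* otherwise. Apply Proposition 1 to the real and imaginary parts of $\zeta_j$, with $d\le6rp$ and $\beta=4^{-r}$. Since $d+2\ln(2/\beta)\le10.2\,rp$ and $N\ge2000\kappa pr$, each $j$ is bad with probability at most $4^{-r}$.

Define the quadratic forms $\mathsf q(\Delta)=\mathbb E|V(\Delta)|^2$ and $\widehat{\mathsf q}(\Delta)=\widehat{\mathbb E}|V(\Delta)|^2$. Separating good and bad frequencies gives, simultaneously for all $\|\Delta\|_\infty\le2\rho$,
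$$\mathsf q(\Delta)\le2\widehat{\mathsf q}(\Delta)+E_1,\qquad E_1=\frac{4\rho^2\|U\|_\infty^2}\ell\sum_{j\text{ bad}}\mathbb E|\zeta_j|^2 . \tag{19}$$
Moreover, $\mathbb EE_1\le4\vartheta^2$. No union bound over frequencies is needed.

*Step 3: fluctuation of the gradient.* Let $\tilde Q$ minimize $\tilde J$ over $\mathcal Q$, and put $V_0=(\tilde a_tz^0_t)_{0\le t<\ell}+V(\tilde Q)$. Define the linear form $\mathsf l(\Delta)=\mathbb E[V_0^\top V(\Delta)]$ and its pool average $\widehat{\mathsf l}(\Delta)$.

Let $\Sigma_j=\mathbb E\zeta_j\zeta_j^*$ and $\zeta_j'=(\Sigma_j^\dagger)^{1/2}\zeta_j$. Then $\zeta_j=\Sigma_j^{1/2}\zeta_j'$ almost surely, $\mathbb E|\zeta_j'|^2\le3rp$, and $\mathsf q(\Delta)=\sum_j\|W_j(\Delta)\Sigma_j^{1/2}\|_F^2$. Parseval's identity and the Cauchy–Schwarz inequality give, for all $\Delta$,
$$|\mathsf l(\Delta)-\widehat{\mathsf l}(\Delta)|\le\sqrt{E_2\,\mathsf q(\Delta)},\qquad E_2=\sum_j\big\|(\widehat{\mathbb E}-\mathbb E)\big[\zeta_j'(\mathcal FV_0)_j^*\big]\big\|_F^2 . \tag{20}$$
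By Minkowski's inequality, the kurtosis bound extends to vector-valued linear functions $X$ of a record, in the form $\mathbb E|X|^4\le\kappa(\mathbb E|X|^2)^2$. Both $\zeta_j'$ and $(\mathcal FV_0)_j$ are such functions. Independence of the records therefore gives
$$\mathbb EE_2\le\frac1N\sum_j\mathbb E\big[|\zeta_j'|^2|(\mathcal FV_0)_j|^2\big]\le\frac{3\kappa pr}N\,\tilde J(\tilde Q).$$

*Step 4: excess cost.* Evaluate all four forms at $\Delta=\widehat Q-\tilde Q$. Optimality of $\tilde Q$ gives $\mathsf l\ge0$, and optimality of $\widehat Q$ gives $\widehat{\mathsf q}+\widehat{\mathsf l}\le0$. The excess cost is
$$\mathcal E=\tilde J(\widehat Q)-\tilde J(\tilde Q)=\mathsf q+2\mathsf l\ge\mathsf q .$$
By (19) and (20),
$$\mathcal E\le E_1+2(\mathsf l-\widehat{\mathsf l})\le E_1+2\sqrt{E_2\mathcal E}.$$
Hence $\mathcal E\le2E_1+4E_2$, and
$$\mathbb E\tilde J(\widehat Q)\le\Big(1+\frac{12\kappa pr}N\Big)\tilde J(\tilde Q)+8\vartheta^2 .$$
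By (18), $\tilde J(\tilde Q)^{1/2}\le\sqrt{J^\star}+2\vartheta$ and $(\mathbb EJ(\widehat Q))^{1/2}\le(\mathbb E\tilde J(\widehat Q))^{1/2}+2\vartheta$. Using $12\kappa pr/N\le0.006$, we obtain
$$\sqrt{\mathbb EJ(\widehat Q)}\le\Big(1+\frac{6\kappa pr}N\Big)\sqrt{J^\star}+7\vartheta .$$
Since $7\sqrt3<13$, the theorem follows. ∎
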